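# When Can Multiple Exercise American Options Be Priced by Their Linear Programming Relaxation?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the mixed-integer program for the lower hedging price of an American claim with $h\ge2$ exercise rights. The market is a finite, frictionless, arbitrage-free tree with any number of non-dividend paying stocks and a constant non-negative interest rate. Among continuous, non-negative, time-independent payoff functions, we characterize those for which the linear programming relaxation is exact on every tree, and those for which exercise at the last $h$ dates is always optimal. At zero interest, exactness on every tree holds precisely for convex and for concave payoffs. For the put, it fails on some tree for every positive interest rate and every maturity $T\ge h$. This refutes a conjecture of Giandomenico and Pınar. Their conjecture does hold on one-stock trees whose possible returns depend only on time.

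**Keywords** American options • Swing options • Multiple exercise rights • Linear programming • Convex envelopes • Lower hedging price

## 1 Introduction

The buyer of an American option in an incomplete market has to choose an exercise policy and a hedge together. On a scenario tree this is a mixed-integer program. Pennanen and King [9] and Camcı and Pınar [3] showed that, with one exercise right, its linear programming (LP) relaxation gives the same price. Fractional exercise does matter under transaction costs, as in Pınar and Camcı [10] and Roux and Zastawniak [13], and in semi-static hedging, as in Bayraktar and Zhou [2].

For several rights, Bardou et al. [1] prove that a 0–1 policy is optimal when the volume bounds are integers and the pricing measure is fixed. Laeven et al. [7] develop a duality for robust multiple stopping that covers the seller's price. Li [8] treats a worst-case criterion given by a concave $g$-expectation. He obtains a backward recursion and studies late exercise for submartingale rewards.

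The closest work is that of Giandomenico and Pınar [5]. For one stock, they adapt an argument of Cox and Rubinstein [4] to show that the $h$ rights can be used at the last $h$ dates, and deduce that the relaxation is exact. Their result covers calls at a non-negative interest rate and puts at zero interest. On numerical evidence they conjecture exactness for puts at a positive rate [5, Conjecture 1].

In the present paper we determine the full range of validity of both conclusions of [5], for any number of stocks and any continuous payoff function $g\ge0$. The relaxation is exact on every tree if and only if $g$ satisfies one of two envelope inequalities. The first is also necessary and sufficient for late exercise to be always optimal. Its sufficiency is the classical submartingale argument. Under the second, all rights but one are used as early as possible. The main work is to prove that there is no third possibility. To our knowledge, the second condition and this converse are new.

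The conjecture of [5] is therefore false for every positive rate and all $2\le h\le T$. We show that it becomes true, for all convex payoffs, on one-stock trees whose sets of returns depend only on time. We also identify the trees on which the relaxation is exact for every non-negative claim, and settle when the min–max formula of [5] holds.

The words "every tree" deserve attention. They allow any initial price and any finite branching, so a payoff that satisfies neither inequality may still have an exact relaxation on a particular tree. Throughout, the stocks are traded without friction and pay no dividends, and the interest rate is constant and non-negative.

Section 2 describes the market, and Sect. 3 gives the optimization models. Section 4 contains the main result and its consequences. Section 5 concludes.

## 2 The Scenario Tree and American Contingent Claims

We use the tree model of [5, 6]. The finite node set $\mathcal N$ has root $0$, and all leaves are at time $T$. A node $n$ has time $t(n)$, parent $\pi(n)$, children $\mathcal C(n)$ and path history $\mathcal A(n)$, which includes $n$. As in [5], a node may have a single child.

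There are $d\ge1$ stocks with prices $S_n\in D=(0,\infty)^d$, and a riskless asset with growth factor $R\ge1$. Write $Z_n=(R^{t(n)},S_n)$. For a non-leaf node let

$$\mathcal Q_n=\Big\{q\ge0:\ \sum_{m\in\mathcal C(n)}q_m=1,\ \sum_{m\in\mathcal C(n)}q_mS_m=RS_n\Big\}.$$

All trees are arbitrage free, which means that each $\mathcal Q_n$ contains a strictly positive vector. A node is *complete* if $\mathcal Q_n$ is a singleton. A *riskless step* leads to a single child, with price $RS_n$. Choosing one vector from each $\mathcal Q_n$ gives a martingale measure $Q$. These measures form a polytope $\tilde{\mathcal Q}$.

A claim pays $F_n\ge0$ when it is exercised at $n$. It can be exercised at most once per date and at most $h$ times in all. It has *payoff function* $g$ if $F_n=g(S_n)$ for all $n$.

A *spread* of $z\in D$ consists of affinely independent points $x_i\in D$ and weights $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_ix_i=z$. A node with price $z/R$ whose children carry a spread of $z$ is complete. To *contract* a spread is to replace each $x_i$ by $(1-\tau)x_i+\tau z$, where $0\le\tau\le1$. This gives another spread, consisting of $z$ alone when $\tau=1$.

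Let $v:D\to[0,\infty)$ be continuous. Its convex envelope $\check v(z)$ and concave envelope $\hat v(z)$ are the infimum and supremum of $\sum\lambda_iv(x_i)$ over the spreads of $z$ [12, Sect. 17]. The function $\check v$ is finite and continuous. The function $\hat v$ is either finite and continuous or identically $+\infty$. We need three more facts.

* **(E1)** $\hat v(Rs)\le R\hat v(s)$. To see this, write $s$ as a convex combination of $Rs$ and $\varepsilon s$, use $\hat v\ge0$, and let $\varepsilon\downarrow0$.
* **(E2)** A non-negative concave function on $D$ that has a zero vanishes identically. In particular, $\check v<\hat v$ everywhere unless $v$ is affine.
* **(E3)** Every number strictly between $\check v(z)$ and $\hat v(z)$ equals $\sum\lambda_iv(x_i)$ for some spread of $z$. This follows from contraction and the intermediate value theorem.

## 3 The Formulation

The buyer's problem AP1 of [5] is

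$$\begin{array}{lll}
\max & V\\
\text{s.t.} & Z_0\cdot\theta_0=F_0e_0-V,\\
& Z_n\cdot(\theta_n-\theta_{\pi(n)})=F_ne_n, & n\ne0,\\
& Z_n\cdot\theta_n\ge0,\quad \sum_{m\in\mathcal A(n)}e_m\le h, & t(n)=T,\\
& e_n\in\{0,1\}, & n\in\mathcal N.
\end{array}$$

Its relaxation AP2 allows $0\le e_n\le1$. We call AP2 *exact* if the two values agree, or equivalently if AP2 has an optimal solution with $e$ binary. Otherwise there is a *gap*. For $T<h$ it is optimal to exercise at every date, so we assume $T\ge h$.

Put

$$\mathcal E_n[X]=R^{-1}\min_{q\in\mathcal Q_n}\sum_{m\in\mathcal C(n)}q_mX_m,$$

with $\mathcal E_n=0$ at a leaf. By LP duality, at a non-leaf node $\mathcal E_n[X]$ is the maximum of $-Z_n\cdot\theta$ subject to $Z_m\cdot\theta+X_m\ge0$ for all children $m$. Hence, for fixed $e$, the largest debt that can be carried into $n$ and repaid by maturity satisfies $W_n=F_ne_n+\mathcal E_n[W]$. The value of the policy $e$ is therefore

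$$W_0=\min_{Q\in\tilde{\mathcal Q}}\Pi(e,Q),\qquad \Pi(e,Q)=\mathbb E^Q\Big[\sum_{t=0}^TR^{-t}F_te_t\Big].\tag{1}$$

Let $I_n(k)$ and $L_n(y)$ be the values of AP1 and AP2 on the subtree at $n$, with an integer number $k\ge0$ and a real number $y\ge0$ of rights. The operator $\mathcal E_n$ is monotone, and policies on different subtrees can be chosen independently. This gives the usual recursions (compare [1, 8]):

$$I_n(k)=\max_{e\in\{0,1\},\,e\le k}\big\{eF_n+\mathcal E_n[I(k-e)]\big\},\tag{2}$$

$$L_n(y)=\max_{0\le e\le\min(1,y)}\big\{eF_n+C_n(y-e)\big\},\qquad C_n(y)=\mathcal E_n[L(y)].\tag{3}$$

Clearly $I_n(k)\le L_n(k)$. If each $\mathcal Q_n$ is replaced by one of its elements, the same recursions maximize $\Pi(e,Q)$ for the resulting measure $Q$.

The next lemma collects standard properties. Part 3 is the single exercise result of [3, 9].

**Lemma 1.** *The functions $C_n$ and $L_n$ are concave, non-decreasing, piecewise linear and eventually constant, and they vanish at $0$. Moreover:*

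1. *The graph of $L_n$ is obtained from that of $C_n$ by inserting a segment of horizontal length one and slope $F_n$, at a place that preserves concavity.*
2. *If $C_n$ is affine between consecutive integers, then so is $L_n$, and for integer $y$ the maximum in (3) is attained at a binary $e$.*
3. *$L_n(y)=yI_n(1)$ for $0\le y\le1$.*

*Proof.* Use backward induction. The function $C_n$ is a minimum of finitely many non-negative combinations of the $L_m$, so it inherits the listed properties. The maximum in (3) allocates $y$ to the available slopes in decreasing order. This gives parts 1 and 2 and the properties of $L_n$. For $y\le1$, the objective in (3) is $eF_n+(y-e)\mathcal E_n[I(1)]$. It is largest at $e=0$ or $e=y$, which gives part 3. □

All our gaps come from the following configuration.

**Lemma 2.** *Let $n$ be a non-leaf node. Suppose that an affine function $p$ and numbers $\mu_m$ satisfy*

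$$L_m(h-e)=p(S_m)+(\tfrac12-e)\mu_m\qquad(m\in\mathcal C(n),\ 0\le e\le1).$$

*If $\sum q_m^-\mu_m<RF_n<\sum q_m^+\mu_m$ for some $q^\pm\in\mathcal Q_n$, then $L_n(h)>I_n(h)$.*

*Proof.* The martingale condition gives

$$R\big(eF_n+C_n(h-e)\big)=p(RS_n)+\tfrac12RF_n+\min_{q\in\mathcal Q_n}\Big\{(\tfrac12-e)\Big(\sum q_m\mu_m-RF_n\Big)\Big\}.$$

The last term is zero at $e=\frac12$ and negative at $e=0$ and $e=1$. Since $I_m\le L_m$ at the integers, the claim follows from (2) and (3). □

## 4 The Main Result

For a payoff function $g$, define

$$u(s)=R^{-1}\hat g(Rs),\qquad w(s)=\min\{g(s),u(s)\}.$$

Thus $u(s)$ is the supremum of the present values that models can assign to the next payoff. The function $w$ is finite, continuous and non-negative. Consider the conditions

$$\check g(Rs)\ge Rg(s)\quad\text{for all }s\in D,\tag{Late}$$

$$\hat w(Rs)\le Rg(s)\quad\text{for all }s\in D.\tag{Early}$$

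**Theorem 1.** *Fix $d\ge1$, $R\ge1$, $h\ge2$ and a continuous payoff function $g:D\to[0,\infty)$.*

1. *Exercise at the dates $T-h+1,\dots,T$ is optimal in AP1 on every tree if and only if (Late) holds.*
2. *If (Early) holds, then on every tree it is optimal to exercise at the dates $0,\dots,h-2$, and afterwards to use the remaining right as in the single exercise problem.*
3. *AP2 is exact on every tree if and only if (Late) or (Early) holds. If both fail, there is a gap on some tree with $T=h$.*

*Proof.* We first treat each condition, and then construct a gap when both fail.

**The condition (Late).** Under (Late), $R^{-t}F_t$ is a submartingale for every choice of vectors from the sets $\mathcal Q_n$. Fix such a choice $Q$ and run (3) with it. By Lemma 1 and induction, the slopes of the value function on successive unit intervals, at a node $n$ of time $t$, are

$$R^{-(T-t)}\mathbb E^Q[F_T\mid n]\ \ge\ \dots\ \ge\ R^{-1}\mathbb E^Q[F_{t+1}\mid n]\ \ge\ F_n,$$

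followed by zeros. So exercise at the last $h$ dates maximizes $\Pi(e,Q)$ over all fractional policies, for every $Q$. By (1), it is optimal in both AP1 and AP2.

If (Late) fails at $s$, some spread of $Rs$ has $\sum\lambda_ig(x_i)<Rg(s)$. Use it as the first step from $s$, and continue with riskless steps until $T=h$. Moving an exercise from date $1$ to date $0$ then strictly improves the late policy. This proves part 1.

**The condition (Early).** Assume (Early), and let primes denote right derivatives. We show by backward induction that

$$L_n'(y)\le\hat g(S_n)\quad(y\ge0),\qquad L_n'(y)\le w(S_n)\quad(y\ge1).\tag{4}$$

This is clear at a leaf. At another node, let $q$ attain the minimum defining $C_n(y)$. Then $C_n'(y)\le R^{-1}\sum q_mL_m'(y)$. The induction hypothesis yields

$$C_n'(y)\le u(S_n)\quad(y\ge0),\qquad C_n'(y)\le R^{-1}\hat w(RS_n)\le F_n\quad(y\ge1).\tag{5}$$

By part 1 of Lemma 1, $L_n'(y)\le\max\{F_n,C_n'(y)\}$ for all $y$, and $L_n'(y)\le C_n'(y-1)$ for $y\ge1$. Since $u\le\hat g$ by (E1), the first bound in (4) follows. For $y\ge1$ we obtain both $L_n'(y)\le g(S_n)$ and $L_n'(y)\le u(S_n)$, which is the second bound.

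By (5), $e=1$ is optimal in (3) whenever $y\ge2$. After $h-1$ such exercises one right remains, and $L_n(1)=I_n(1)$. This proves part 2 and the sufficiency in part 3.

**Necessity in part 3.** Suppose both conditions fail. A concave $g$ satisfies (Early), by (E1) and $w\le g$. Hence $g$ is not affine.

*Step 1: a reduction.* Suppose $g(Rs)<Rg(s)$ for some $s$. We show that a gap with $h$ rights and maturity $h$ then gives a gap with $h+1$ rights and maturity $h+1$.

Let $a$ be the initial price of the given tree. Perturbing $s$, we may assume $Rs\ne a$. For small $\varepsilon>0$, the point $b=(Rs-\varepsilon a)/(1-\varepsilon)$ lies in $D$, and

$$\varepsilon g(a)+(1-\varepsilon)g(b)<Rg(s).$$

Create a root with price $s$ and two children with prices $a$ and $b$. Attach the given tree at $a$, and $h$ riskless steps at $b$. The new root is complete. Only $h$ dates follow each child $m$, so $I_m(h+1)\le F_m+I_m(h)$. Exercise at the root is therefore optimal in (2), and

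$$I_0(h+1)=g(s)+\mathcal E_0[I(h)]<g(s)+\mathcal E_0[L(h)]\le L_0(h+1).$$

It thus suffices to construct a gap with $T=h$ when either $h=2$, or

$$g(Rs)\ge Rg(s)\quad\text{for all }s\in D.\tag{6}$$

*Step 2: a family of subtrees.* Put $g_j(x)=R^{-j}g(R^jx)$ and $G=g_0+\dots+g_{h-2}$. Under (6), fact (E1) gives

$$g=g_0\le g_1\le g_2\le\dots\le\hat g.\tag{7}$$

In that case all $g_j$ have concave envelope $\hat g$, and $u=\hat g_1=\hat g$. So in both cases of Step 1 we have $\hat g_{h-1}=u$. By (E2), the open interval

$$J(x)=\big(\check g_{h-1}(x),\,u(x)\big)$$

is non-empty for every $x\in D$.

For $c\in J(x)$, use (E3) to choose a spread of $x$ with $\sum\lambda_ig_{h-1}(x_i)=c$. Let $\mathcal T(x,c)$ be the tree that starts at $x$, makes $h-2$ riskless steps, and then branches to the prices $R^{h-1}x_i$. By Lemma 1, the slopes of its value function $L$ on the first $h$ unit intervals are $g_0(x),\dots,g_{h-2}(x),c$, arranged in decreasing order. The smallest is $\min\{g(x),c\}$, so

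$$L(h-e)=G(x)+c-e\min\{g(x),c\},\qquad0\le e\le1.\tag{8}$$

Identify the affine functions $p$ on $D$ with the points of $\mathbb R^{d+1}$. The equation $G(x)+c-\frac12\min\{g(x),c\}=p(x)$ has the unique real solution $c=c_p(x)$, where

$$c_p=\min\{p-G+g/2,\ 2(p-G)\}.$$

Define

$$\mu_p=\min\{g,c_p\}=\min\{g,\ 2(p-G)\},\qquad X_p=\{x\in D:c_p(x)\in J(x)\}.$$

For $x\in X_p$, equation (8) for the tree $\mathcal T(x,c_p(x))$ becomes

$$L(h-e)=p(x)+(\tfrac12-e)\mu_p(x).\tag{9}$$

Two observations will be used repeatedly. First, the set $\{(p,x):x\in X_p\}$ is open. Second, for fixed $x$, the number $c_p(x)$ is an increasing function of $p(x)$ that maps $\mathbb R$ onto $\mathbb R$. Hence the values of $c_p$ at affinely independent points can be prescribed arbitrarily.

*Step 3: a sufficient condition for a gap.* Put $\phi(z)=Rg(z/R)$, and let $H_p$ be the convex hull of $\{(x,\mu_p(x)):x\in X_p\}$. Let $\mathcal P_+$ be the set of $p$ for which $H_p$ has a point strictly above the graph of $\phi$. Define $\mathcal P_-$ in the same way with "below". Both sets are open, since membership is witnessed by finitely many points of $X_p$.

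Call $p$ *flat* if $\mu_p$ agrees on all of $X_p$ with one affine function. If $p$ is not flat, then $H_p$ has non-empty interior, because $X_p$ is open. In particular, every non-flat $p$ belongs to $\mathcal P_+\cup\mathcal P_-$.

Suppose a non-flat $p$ belongs to $\mathcal P_+\cap\mathcal P_-$. The interior of $H_p$ is convex and dense in $H_p$. It has points on both sides of the graph of $\phi$, so it contains a point $(z,\phi(z))$. Hence there are finitely supported probability measures $q^\pm$ on $X_p$, both with mean $z$, such that

$$\int\mu_p\,dq^-<\phi(z)<\int\mu_p\,dq^+.$$

Take a root with price $z/R$. Give it one child for each point $x$ in the union of the two supports, and attach $\mathcal T(x,c_p(x))$ there. This tree has maturity $h$. It is arbitrage free, since $(q^++q^-)/2$ is strictly positive. By (9) and Lemma 2, it has a gap.

It remains to find such a $p$. We do this by a connectedness argument.

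*Step 4: a connected set of affine functions.* For an affine $\alpha$, let $A_\alpha$ be the interior of $\{g=\alpha\}$. Let $B$ be the set of points of $D$ that lie in no $A_\alpha$. The open sets $A_\alpha$ are pairwise disjoint, so their boundaries in $D$ lie in $B$. Since $D$ is connected and $g$ is not affine, $B\ne\emptyset$.

Put $J^*(x)=J(x)\cap(g(x),\infty)$ if $g(x)<u(x)$, and $J^*(x)=J(x)$ otherwise. This is a non-empty open interval with upper end $u(x)$. The set $\Sigma_x=\{p:c_p(x)\in J^*(x)\}$ is open and convex. Define

$$\mathcal M=\Big\{p\in\bigcup_{x\in D}\Sigma_x:\ g\text{ does not agree on all of }X_p\text{ with one affine function}\Big\}.$$

This set is open, because failure to be affine is witnessed by finitely many points. We claim that it is connected.

The sets $\Sigma_b$ with $b\in B$ lie in $\mathcal M$, and any two of them meet. So they lie in one component $\mathcal M_0$ of $\mathcal M$.

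Now let $p\in\mathcal M\cap\Sigma_a$ with $a\notin B$, say $a\in A_\alpha$. Choose $x\in X_p$ with $g(x)\ne\alpha(x)$. Let $b$ be the first point of the closure of $A_\alpha$ on the segment from $x$ to $a$. Then $b\in B$, and the segment $[x,b]$ misses $A_\alpha$. For $\xi\in[x,b]$, put

$$\Gamma_\xi=\{p'\in\Sigma_a:\xi\in X_{p'}\}.$$

This set is convex, and it is non-empty because $\xi\ne a$. It lies in $\mathcal M$: if $g$ were affine on $X_{p'}$, it would equal $\alpha$ there, which would force $\xi\in A_\alpha$.

Each member of $\Gamma_\xi$ belongs to $\Gamma_{\xi'}$ for all $\xi'\in[x,b]$ near $\xi$. Thus the component containing $\Gamma_\xi$ is locally constant in $\xi$, and hence constant on $[x,b]$. Since $p\in\Gamma_x$ and $\Gamma_b\supset\Sigma_a\cap\Sigma_b\ne\emptyset$, we get $p\in\mathcal M_0$. This proves the claim.

*Step 5: $\mathcal M$ meets both $\mathcal P_+$ and $\mathcal P_-$.* Since (Early) fails, some spread of some $z$ satisfies

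$$\sum\lambda_iw(x_i)>\phi(z).\tag{10}$$

Choose $p$ with $c_p(x_i)\in J^*(x_i)$ sufficiently close to $u(x_i)$ for every $i$, or sufficiently large if $u=\infty$. Then $p\in\mathcal P_+\cap\bigcap_i\Sigma_{x_i}$. If $p\in\mathcal M$, we are done.

Otherwise all $x_i$ lie in one set $A_\alpha$. Contract the spread until a point first leaves $A_\alpha$, or until $\tau=1$. During this contraction, including at its end, $w=\min\{\alpha,u\}$ at all the points. That function is concave, so (10) is preserved.

If the contraction stops at $\tau<1$, one of the points is in $B$. Choosing $p$ as before for the new spread gives $p\in\mathcal M\cap\mathcal P_+$. If it stops at $\tau=1$, only $c_p(z)$ has to be prescribed. We can then also arrange $p\in\Sigma_b$ for a given $b\in B$ (this is automatic if $b=z$). Again $p\in\mathcal M\cap\mathcal P_+$.

Since (Late) fails, some spread of some $z$ satisfies $\sum\lambda_ig(x_i)<\phi(z)$. As $\mu_p\le g$, every $p\in\bigcap_i\Sigma_{x_i}$ lies in $\mathcal P_-$. If such a $p$ is not in $\mathcal M$, the same contraction applies, with $\sum\lambda_ig(x_i)=\alpha(z)$ unchanged. So $\mathcal M$ also meets $\mathcal P_-$.

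*Step 6: only countably many members of $\mathcal M$ are flat.* Let $p\in\mathcal M$, and suppose $\mu_p=\beta$ on $X_p$ with $\beta$ affine. Put $\gamma=p-\beta/2$. Since $g$ is not affine on $X_p$, the open set $\{x\in X_p:2(p-G)(x)<g(x)\}$ is non-empty. On it, $G=\gamma$.

We claim that the open set $\{x\in X_p:2(p-G)(x)>g(x)\}$ is non-empty too. Otherwise $c_p\le g$ and $G=\gamma$ on all of $X_p$. For $h=2$ this is impossible, since $G=g$.

Under (6), choose $a$ with $p\in\Sigma_a$. As $c_p(a)\le g(a)$, the definition of $J^*$ forces $g(a)\ge u(a)=\hat g(a)$. In particular $\hat g$ is finite. By (7), the concave function $(h-1)\hat g-\gamma$ is non-negative on $X_p$ and zero at $a$. Any supergradient at this local minimum is zero, so the function is non-positive on $D$. Hence $G=(h-1)\hat g$ on $X_p$. By (7) again, $g=\hat g=\gamma/(h-1)$ on $X_p$, contrary to $p\in\mathcal M$. This proves the claim.

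Thus $g=\beta$ on one non-empty open set and $G=\gamma$ on another. A given function agrees on non-empty open sets with only countably many affine functions, because each such set contains a rational ball. So there are only countably many possibilities for $p=\gamma+\beta/2$.

*Step 7: conclusion.* A connected open subset of $\mathbb R^{d+1}$, where $d+1\ge2$, remains connected when a countable set is removed. The non-flat members of $\mathcal M$ therefore form a connected set. By Step 3, it is covered by the open sets $\mathcal P_+$ and $\mathcal P_-$. It meets both, because $\mathcal M\cap\mathcal P_+$ and $\mathcal M\cap\mathcal P_-$ are non-empty and open, and hence uncountable. So it contains a member of $\mathcal P_+\cap\mathcal P_-$, and Step 3 gives a gap. □

For convex $g$, condition (Late) reads $g(Rs)\ge Rg(s)$. It holds for the calls and zero-interest puts of [5], and for basket calls and calls on the maximum of several stocks. Condition (Early) holds for every concave $g$. When $R>1$ it holds for many other payoffs as well, for example whenever $\sup g\le R^2\inf g$.

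**Corollary 1.** *Let $R=1$ and $h\ge2$, and let $g\ge0$ be continuous. Late exercise is optimal on every tree if and only if $g$ is convex. AP2 is exact on every tree if and only if $g$ is convex or concave.*

*Proof.* Here $w=g$, and the two conditions become $\check g\ge g$ and $\hat g\le g$. □

### 4.1 The Put with a Positive Interest Rate

For a payoff that can be out of the money, (Late) alone decides exactness, and it does so at each maturity separately.

**Corollary 2.** *Let $g\ge0$ be continuous and vanish somewhere in $D$. Fix $R\ge1$ and $2\le h\le T$. Then AP2 is exact on every tree of maturity $T$ if and only if (Late) holds. In particular, for every $R>1$, $K>0$ and $2\le h\le T$, the put $g(s)=(K-s)_+$ has a gap on some one-stock tree of maturity $T$.*

*Proof.* Sufficiency is part of Theorem 1. Suppose (Late) fails, so that $g\not\equiv0$, and let $g(s)=0$. By (E2), $u>0$ everywhere. Hence $w\not\equiv0$, and $\hat w>0$ everywhere. So (Early) fails at $s$, and there is a gap at maturity $h$.

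To add one period to a tree with a gap and initial price $a$, create a root with price $s$. If $a=Rs$, make the old root its only child. Otherwise add a second child with price $b\in D$ such that $Rs$ lies strictly between $a$ and $b$, and continue from $b$ by riskless steps. The new root is complete and has zero payoff, so

$$I_0(h)=\mathcal E_0[I(h)]<\mathcal E_0[L(h)]=L_0(h).$$

Finally, the put with $R>1$ violates (Late) at every $s<K$. □

This disproves Conjecture 1 of [5]. A small instance can be checked by hand.

*Example (Put Option in a Two-Period Market).* Let $R=1.1$, $K=121$, $S_0=110$ and $h=T=2$. The discounted strikes at the three dates are $121$, $110$ and $100$, and $F_0=11$. Table 1 describes the tree.

**Table 1** The tree of the example, with all amounts discounted to time 0

| Price at $t=1$ | Prices at $t=2$ | Payoff at $t=1$ | Value of the payoff at $t=2$ |
|---|---|---|---|
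| 60 | 50, 70 | 50 | 40 |
| 110 | 30, 190 | 0 | 35 |
| 160 | 150, 170 | 0 | 0 |

The extreme points of $\mathcal Q_0$ are $(\frac12,0,\frac12)$ and $(0,1,0)$. Exercising an amount $e$ at the root and continuing optimally is worth

$$11e+\min\{45-20e,\ 35\}.$$

So AP1 has value $36$, attained at $e=1$, whereas AP2 has value $40.5$, attained at $e=\frac12$. The relaxation overstates the price by $12.5\%$.

The possible returns in this example vary between nodes of the same date. Some such variation is necessary.

**Proposition 1.** *Let $d=1$ and $R\ge1$, and let $g\ge0$ be convex. Suppose the children of each node $n$ at time $t$ have prices $\rho S_n$, $\rho\in\mathcal U_t$, where the finite set $\mathcal U_t$ depends only on $t$. Then AP2 is exact for every $h$.*

*Proof.* We use the extremal measure familiar from bounds for European options; see Ritchken [11] and Rüschendorf [14]. Let $\rho^-\le R\le\rho^+$ be the elements of $\mathcal U_t$ nearest to $R$ on each side. Let $q^t$ be the martingale vector supported on them.

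For convex $f$, the vector $q^t$ minimizes $\sum q_\rho f(\rho)$ over all martingale vectors. Indeed, the line through the points $(\rho^\pm,f(\rho^\pm))$ lies below $f$ on $\mathcal U_t$. If $\rho^-=\rho^+=R$, use a supporting line instead.

We show by backward induction that $L_n(y)=\ell_t(S_n,y)$ for $t(n)=t$, where $\ell_t$ is convex in $s$ and affine in $y$ between consecutive integers, and that $L_n=I_n$ at the integers. At maturity, $\ell_T(s,y)=g(s)\min\{y,1\}$. If the assertion holds at $t+1$, then $C_n(y)=\kappa_t(S_n,y)$, where

$$\kappa_t(s,y)=R^{-1}\sum_{\rho\in\mathcal U_t}q^t_\rho\,\ell_{t+1}(\rho s,y).$$

This function has the same two properties. By part 2 of Lemma 1, $L_n=I_n$ at the integers, and we may take for $\ell_t(s,\cdot)$ the linear interpolation of $\ell_t(s,0)=0$ and

$$\ell_t(s,k)=\max\{\kappa_t(s,k),\ g(s)+\kappa_t(s,k-1)\},\qquad k\ge1.$$

These functions of $s$ are convex, and so are their convex combinations. □

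### 4.2 Arbitrary Claims on a Given Tree

We now fix the tree and let the claim vary. The sufficiency below is essentially the bang-bang property of [1]. The necessity shows how little incompleteness that property tolerates.

**Proposition 2.** *Fix a tree and $2\le h\le T$. AP2 is exact for every non-negative claim $(F_n)$ if and only if every node with $t(n)\le T-2$ is complete.*

*Proof.* At time $T-1$ we have $C_n(y)=\mathcal E_n[F]\min\{y,1\}$. At a complete node, $C_n$ is a fixed linear combination of the $L_m$. Sufficiency follows from part 2 of Lemma 1 by backward induction.

Conversely, let $n$ be an earliest incomplete node, at time $t\le T-2$. For some child $m_0$, the coordinate $q_{m_0}$ ranges over an interval $[a,b]$ with $a<b$ as $q$ ranges over $\mathcal Q_n$. Put $\mu_{m_0}=1$, and $\mu_m=0$ for the other children. Define

$$F_n=\frac{a+b}{2R},\qquad F_m=\mu_m,\qquad F_l=R\Big(2-\frac{\mu_m}2\Big)\qquad(m\in\mathcal C(n),\ l\in\mathcal C(m)),$$

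and set all other payoffs to zero. Then $L_m(2-e)=2+(\frac12-e)\mu_m$, so $L_n(2)>I_n(2)$ by Lemma 2. The nodes preceding $n$ are complete and have zero payoff. Hence $L_0(2)>I_0(2)$.

For $h>2$, choose $h-2$ dates other than $t,t+1,t+2$. Give all nodes at these dates the same discounted payoff $M$, larger than every other discounted payoff. The new AP2 value is at least $(h-2)M+L_0(2)$.

Modify any binary policy as follows. Exercise at all the added dates, drop exercises at the remaining dates outside $\{t,t+1,t+2\}$, and cancel an exercise at $t+2$ if both $t$ and $t+1$ were used. On a path with a cancellation, the original policy missed an added date. So the discounted payoff does not fall on any path. By (1), the new AP1 value is at most $(h-2)M+I_0(2)$, and the gap persists. □

### 4.3 The Min–Max Representation

Let $E_h$ be the set of binary policies feasible in AP1, and $\tilde E_h$ the polytope of policies feasible in AP2. Following [9], Proposition 2 of [5] interchanges the maximum over $E_2$ and the minimum over $\tilde{\mathcal Q}$ for the calls and puts treated there. The same argument shows that this interchange is equivalent to exactness.

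**Proposition 3.** *For every tree and non-negative claim,*

$$\max_{e\in E_h}\min_{Q\in\tilde{\mathcal Q}}\Pi(e,Q)=I_0(h),\qquad \min_{Q\in\tilde{\mathcal Q}}\max_{e\in E_h}\Pi(e,Q)=L_0(h).$$

*Under the assumptions of Theorem 1, these two quantities agree on every tree if and only if (Late) or (Early) holds.*

*Proof.* The first identity follows from (1). For fixed $Q$, part 2 of Lemma 1 shows inductively that the maxima of $\Pi(\cdot,Q)$ over $E_h$ and $\tilde E_h$ agree. The function $\Pi$ is bilinear on the product of polytopes $\tilde E_h\times\tilde{\mathcal Q}$. The minimax theorem and (1) therefore give the second identity. The last assertion is part 3 of Theorem 1. □

## 5 Conclusions

For continuous non-negative payoff functions and $h\ge2$, two envelope inequalities account for all cases in which the LP relaxation of the buyer's problem is exact on every tree. Neither inequality depends on $h$. The put at a positive interest rate satisfies neither, although its relaxation is exact on one-stock trees whose returns depend only on time. When there is a gap, the price can still be computed from (2) by solving $O(h|\mathcal N|)$ one-period linear programs.

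For a general payoff that violates both inequalities, our gap occurs at maturity $T=h$. We have extended it to every $T\ge h$ when the payoff has a zero, and leave this extension open for strictly positive payoffs.

## References

1. O. Bardou, S. Bouthemy, G. Pagès, When are swing options bang-bang and how to use it? Int. J. Theor. Appl. Finance **13**(6), 867–899 (2010)
2. E. Bayraktar, Z. Zhou, Arbitrage, hedging and utility maximization using semi-static trading strategies with American options. arXiv:1502.06681 (2015)
3. A. Camcı, M.Ç. Pınar, Pricing American contingent claims by stochastic linear programming. Optimization **58**(6), 627–640 (2009)
4. J.C. Cox, M. Rubinstein, *Options Markets* (Prentice-Hall, Englewood Cliffs, NJ, 1985)
5. M. Giandomenico, M.Ç. Pınar, Pricing multiple exercise American options by linear programming, in *Optimal Financial Decision Making under Uncertainty*, ed. by G. Consigli et al. (Springer, 2017), pp. 137–150
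6. A.J. King, Duality and martingales: a stochastic programming perspective on contingent claims. Math. Program. Ser. B **91**, 543–562 (2002)
7. R.J.A. Laeven, J.G.M. Schoenmakers, N.F.F. Schweizer, M. Stadje, Robust multiple stopping – a pathwise duality approach. arXiv:2006.01802 (2020)
8. H. Li, Optimal multiple stopping problems under g-expectation. arXiv:1912.07843 (2019)
9. T. Pennanen, A. King, Arbitrage pricing of American contingent claims in incomplete markets – a convex optimization approach. Working paper (2006)
10. M.Ç. Pınar, A. Camcı, An integer programming model for pricing American contingent claims under transaction costs. Comput. Econ. **39**, 1–12 (2012)
11. P.H. Ritchken, On option pricing bounds. J. Finance **40**(4), 1219–1233 (1985)
12. R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970)
13. A. Roux, T. Zastawniak, American options with gradual exercise under proportional transaction costs. arXiv:1308.2688 (2013)
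14. L. Rüschendorf, On upper and lower prices in discrete-time models. Proc. Steklov Inst. Math. **237**, 134–139 (2002)
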